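\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\B}{\mathcal B}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}

\title{Maximum Likelihood Estimation for Discretely Observed Fractional Iterated
Ornstein--Uhlenbeck Processes of Unbounded Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We show that a FOU$(p)$ process can be fitted without choosing, bounding or penalizing its order.
Maximize the exact likelihood of $n$ equispaced increments over the processes of all orders at once.
If the true order is $p$, the Bhattacharyya divergence per observation between the fitted and the true
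law is at most of order $\min\{p,\log n\}/n$. This is the minimax rate, simultaneously for every $p$.
The bound is non-asymptotic and uniform. The Hurst and scale parameters are unknown, the $\lambda$
parameters may coalesce or tend to zero, $p$ may exceed $n$, and no relation between $n$ and the
length $T$ of the observation interval is needed. We also show that the likelihood ratio test of long
memory against short memory of arbitrary order has a bounded critical value and attains the optimal
separation $1/T$.
\end{abstract}

AMS: 62M10, 62M15, 62C20

\section{Introduction}

The FOU$(p)$ processes of Kalemkerian and Le\'on \cite{KL} are obtained by passing a fractional
Brownian motion through $p$ Ornstein--Uhlenbeck filters with rates $\lambda_1,\dots,\lambda_p$,
following a construction of Arratia, Caba\~na and Caba\~na \cite{ACC}. For $H>1/2$, one filter gives
long memory \cite{CKM} and two or more give short memory. The order drops by one when a rate tends to
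zero, so a single family joins the two kinds of memory.

In \cite{K20}, Kalemkerian proposes this family as an alternative to ARMA and ARFIMA models. He studies
the consistency of a discretized Whittle estimator when the order and the multiplicities are known, the
distinct rates are separated from each other and from zero, and $T=n^{1-\alpha}$ with $\alpha>3/4$. His
applications suggest a larger question. The fitted rates are often nearly equal or nearly zero, and
the orders $2$, $3$ and $4$ usually predict about equally well (see also \cite{K22}). How large,
statistically, is the union of all the FOU$(p)$ models, and what is lost by fitting too many filters?

The existing likelihood theory does not answer this. The results of Dahlhaus \cite{Da}, Lieberman,
Rosemarin and Rousseau \cite{LRR} and Takabatake, Yu and Zhang \cite{TYZ}, and those of Chong and Mies
\cite{CM} for triangular arrays, are asymptotic and concern a parameter of fixed dimension with
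nondegenerate information. Here the dimension is infinite, the information degenerates when rates meet,
and the spectral densities have zeros of arbitrarily high order. Experience with ARMA models is not
encouraging either: the likelihood ratio of an unrestricted ARMA$(1,1)$ model against white noise
already diverges \cite{Ha}.

We answer both questions up to constants. The union of all the FOU$(p)$ models is as hard to estimate as
a model with $\log n$ parameters, and overfitting costs at most a constant factor. Both upper bounds
come from one exponential inequality for the exact likelihood ratio (Theorem \ref{main}). It holds at
every point of the family, including the transition from short to long memory, for a fixed sampling
step as well as for a vanishing one.

The closest phenomenon that we know is the self-regularization and adaptation of the nonparametric
maximum likelihood estimator for Gaussian mixtures; see Polyanskiy and Wu \cite{PW}, and Han, Shen and
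Wu \cite{HSW} and the references there. Those works concern independent observations and a convex
model. The general plan of our proof, which covers shells by small cells and brackets, goes back to Le
Cam \cite{LC} and Wong and Shen \cite{WS}. The main work is to show that near a process of order $p$
the whole family has local dimension $O(\min\{p,\log n\})$, in spite of aliasing.

Section 2 defines the model and the loss. Section 3 states the results on estimation and testing.
Section 4 contains remarks and Section 5 the conclusions. All proofs are in Section 6.

\section{Definitions and properties}

\begin{definition}
Let $B_H$ be a fractional Brownian motion and $T_\lambda(y)(t)=\int_{-\infty}^te^{-\lambda(t-s)}dy(s)$.
For $\sigma>0$ and rates $\lambda=(\lambda_1,\dots,\lambda_p)$, $\lambda_1\ge\dots\ge\lambda_p>0$, the
FOU$(p)$ process with parameter $\theta=(\lambda,\sigma,H)$ is
$X=T_{\lambda_1}\circ\dots\circ T_{\lambda_p}(\sigma B_H)$. For $p=0$ we put $X=\sigma B_H$.
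\end{definition}

The filter $T_\lambda$ has transfer function $ix/(\lambda+ix)$. Hence, as in \cite{KL,K20}, the spectral
density of $X$ (in the sense of stationary increments if $p=0$) is
\[
f_\theta(x)=\frac{\sigma^2\Gamma(2H+1)\sin(\pi H)}{2\pi}\,\frac{|x|^{-1-2H}}{Q_\lambda(x^{-2})},
\qquad Q_\lambda(z)=\prod_{i=1}^p(1+\lambda_i^2z).
\]
We observe $X_0,X_\Delta,\dots,X_{n\Delta}$, where $n\ge3$ and $T=n\Delta$. We work with the increments
$Y=(X_{j\Delta}-X_{(j-1)\Delta})_{j=1}^n$, so an unknown constant mean may be added to $X$. We write
$\Sigma_\theta$ and $\varphi_\theta$ for the covariance matrix and the density of $Y$, and
$\ell(\theta)=\log\varphi_\theta(Y)$.

\begin{definition}
Fix $0<h_1<h_2<1$ and $L>0$. The parameter set is
\[
\Theta=\Big\{(\lambda,\sigma,H):\ p\ge0,\ \ \Delta^2\sum_{i=1}^p\lambda_i^2\le L^2,\ \ \sigma>0,\ \
h_1\le H\le h_2\Big\}.
\]
\end{definition}

The condition on the rates excludes mean reversion much faster than the sampling. Limits of spectral
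densities in this set can have a zero of infinite order: $p$ rates equal to $\sqrt{s/p}$ produce the
factor $e^{-s/x^2}$ as $p\to\infty$.

\begin{definition}
If $b_1,\dots,b_n$ are the eigenvalues of $\Sigma_{\theta'}^{-1}\Sigma_\theta$, the Bhattacharyya
divergence is
\begin{equation}\label{D}
D(\theta,\theta')=-\log\int\sqrt{\varphi_\theta\varphi_{\theta'}}
=\frac12\sum_{j=1}^n\log\frac{1+b_j}{2\sqrt{b_j}}.
\end{equation}
The same formula defines $D$ for any two positive definite matrices.
\end{definition}

By a theorem of Sra \cite{Sra}, $\sqrt D$ is a metric on positive definite matrices. Note that $D$
compares the laws of the whole sample. The divergence per observation, $D/n$, is the finite-sample
counterpart of an integrated squared error for the logarithm of the spectral density. In a regular model
with $p$ parameters, the optimal risk for $D$ is of order $p$.

\begin{definition}
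Put $m_\lambda(x)=\sum_i\lambda_i^2/(\lambda_i^2+x^2)$. The effective order of $\theta$ is
\[
K(\theta)=\min\{p_T(\lambda),\log n\},\qquad\text{where}\quad
p_T(\lambda)=\min\{k\in[1,\infty):m_\lambda(k/T)\le k\}.
\]
\end{definition}

We have $1\le K(\theta)\le\min\{\max(p,1),\log n\}$. Rates that are too slow to act on $[0,T]$
contribute little to $K(\theta)$.

\section{Estimation and testing}

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $h_1$, $h_2$ and $L$.

\subsection{Maximum likelihood over all orders}

\begin{theorem}\label{main}
For every $n\ge3$, $\Delta>0$ and $\theta_0\in\Theta$,
\[
\E_{\theta_0}\exp\Big(\frac14\sup_{\theta\in\Theta}
\Big\{\ell(\theta)-\ell(\theta_0)+\frac15D(\theta,\theta_0)\Big\}\Big)\le e^{CK(\theta_0)}.
\]
\end{theorem}

In particular $\sup_\Theta\ell$ is finite almost surely. It need not be attained at a finite order, so we
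let $\widehat\theta$ be any estimator with $\ell(\widehat\theta)\ge\sup_\Theta\ell-1$. Markov's
inequality gives the following.

\begin{corollary}\label{risk}
For every $\theta_0\in\Theta$ and $t>0$, with probability at least $1-e^{-t}$,
\[
D(\widehat\theta,\theta_0)\le CK(\theta_0)+20t\qquad\text{and}\qquad
\sup_\Theta\ell-\ell(\theta_0)\le CK(\theta_0)+4t.
\]
Thus $\E_{\theta_0}D(\widehat\theta,\theta_0)\le C\min\{p,\log n\}$ whenever $\theta_0$ has order at
most $p$, $p\ge1$. The same holds if the likelihood is maximized over any subset of $\Theta$ that
contains $\theta_0$.
\end{corollary}

\subsection{Optimality}

The bound cannot be improved, even with high frequency data, known $H$ and $\sigma$, and rates in a
fixed compact interval.

\begin{theorem}\label{lower}
Let $0<\alpha<1$ and $\Delta=n^{-\alpha}$, and fix $H$ and $\sigma$. There are $c>0$ and $n_0$, which may
also depend on $\alpha$, such that for $n\ge n_0$, $p\ge1$ and every estimator $\widetilde\theta$ based
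on $X_0,\dots,X_{n\Delta}$,
\[
\sup_\theta\E_\theta D(\widetilde\theta,\theta)\ge c\min\{p,\log n\}.
\]
The supremum is over the $\theta\in\Theta$ with these $H$ and $\sigma$, order at most $p$, and all rates
in $[1,2]$.
\end{theorem}

The process $t\mapsto X_{\Delta t}$ has parameter $(\Delta\lambda,\sigma\Delta^H,H)$, so the family of
laws indexed by $\Theta$ does not depend on $\Delta$. Therefore, for all large $n$, every $\Delta>0$ and
every $p\in\{1,2,\dots,\infty\}$,
\begin{equation}\label{minimax}
\inf_{\widetilde\theta}\ \sup_{\theta\in\Theta\text{ of order}\,\le\,p}\
\E_\theta\frac{D(\widetilde\theta,\theta)}n\ \asymp\ \frac{\min\{p,\log n\}}n ,
\end{equation}
and the single estimator $\widehat\theta$ attains all these rates. The next statement gives some
intuition for the logarithm.

\begin{proposition}\label{few}
For every $\theta\in\Theta$ there is $\theta'\in\Theta$, with the same $H$ and $\sigma$ and at most
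$4\log_2n+C$ distinct rates, such that $D(\theta,\theta')\le n^{-2}$.
\end{proposition}

\subsection{Long memory against short memory}

Suppose that $h_2>1/2$. Let $\Theta_1\subset\Theta$ consist of the processes with $p=1$ and $H>1/2$,
which have long memory. Put
\[
\mathrm{LR}=\sup_\Theta\ell-\sup_{\Theta_1}\ell,\qquad r(\theta)=(\lambda_2^2+\dots+\lambda_p^2)^{1/2}.
\]

\begin{theorem}\label{test}
For all $n\ge3$, $\Delta>0$ and $t>0$ the following hold.
\begin{enumerate}
\item If $\theta\in\Theta_1$, then $\Pp_\theta(\mathrm{LR}>C+4t)\le e^{-t}$.
\item If $\theta\in\Theta$, then $\Pp_\theta(\mathrm{LR}<c\,T\,r(\theta)-C-4t)\le e^{-t}$.
\item If a second rate $r\le\min\{\lambda_1,1/T\}$ is added to $\theta\in\Theta_1$, the law of $Y$
changes by at most $C(Tr)^{1-h_2}$ in total variation.
\end{enumerate}
\end{theorem}

Thus a constant critical value gives a test of any prescribed level. Its power tends to one, uniformly
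over all orders, when $T\,r(\theta)\to\infty$. No test based on $Y$ detects a second rate with $Tr\to0$.
Kalemkerian and Sosa \cite{KS} were the first to use FOU processes to distinguish the two kinds of
memory. They work with $p\le2$, take short memory as the null hypothesis, and calibrate their test by
simulation.

\section{Remarks}

\begin{enumerate}
\item In \cite{K20} the value of $T$ is tuned to the data. For the exact likelihood, changing $T$ only
relabels $\Theta$ and leaves the fitted law unchanged.
\item By \eqref{D}, $1/b_j\le4e^{4D}$. The Kullback--Leibler divergence
$\frac12\sum(b_j^{-1}-1+\log b_j)$ is therefore at most $CDe^{4D}$. This divergence is the total excess
logarithmic loss of the $n$ one-step predictions on an independent series. If the true order is bounded,
the average excess loss is thus $O_{\Pp}(1/n)$, however many extra filters are fitted. This agrees with
the insensitivity to the order observed in \cite{K20}.
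\item Lemma \ref{dealias} below shows that $\widehat H$ converges at a polynomial rate in $n$, uniformly
over $\Theta$. We have not optimized that rate.
\item The results concern the fitted law. They do not give limit distributions for individual rates,
numerical values of the constants, or an algorithm for the maximization.
\end{enumerate}

\section{Conclusions}

The FOU processes of all orders can be treated as one model. Its minimax risk is given by
\eqref{minimax}, and maximum likelihood adapts to the true order without a penalty. The bounds remain
valid when rates coalesce or vanish, and they locate the boundary between long and short memory at
rates of order $1/T$.

\section{Proofs}

After rescaling time and the data, we assume that $\Delta=1$, so $T=n$, and that $f_0(1)=1$. The index
$0$ refers to $\theta_0$, while $f,Q,m,H$ refer to $\theta$. All weights are even, and we usually describe
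them for $x>0$. Suprema are measurable by separability. We put
\[
K=K(\theta_0),\qquad \B(R)=\{\theta\in\Theta:D(\theta,\theta_0)\le R\},\qquad B=21/h_1 .
\]
Throughout, $R\ge C_0K$. The constant $C_0$ is chosen last, and the constants in the lemmas do not
depend on it. In particular $n$ is large whenever $R\le n^{1/16}$.

Lemmas \ref{band}--\ref{pointwise} turn a bound on $D$ into pointwise bounds on $f/f_0$. Lemma
\ref{bracket} then discretizes the lowest frequencies. Lemma \ref{linear} shows that, at the other
frequencies, $\B(R)$ lies close to a linear space of dimension $O(K+\log^2R)$. We begin with three
elementary facts.

\medskip
\noindent\textbf{(F1)} We have $xf'(x)/f(x)=2m(x)-1-2H$. The function $m$ is nonincreasing, $x^2m(x)$ is
nondecreasing, and $m(x)\le\log Q(x^{-2})\le L^2/x^2$. Hence $\log f$ is concave in $\log x$, the
functions $x^{1+2h_2}f(x)$ and $x^3f(x)$ are nondecreasing, and $\min\{f,f(1)\}$ is nondecreasing on
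$(0,1]$. Also $f(x)\asymp f(1)x^{-1-2H}$ for $x\ge1$. The aliased density therefore satisfies
\[
\bar f(x):=\sum_{k\in\mathbb Z}f(x+2\pi k)\asymp f(1)+f(x),\qquad |x|\le\pi .
\]

\noindent\textbf{(F2)} In the sector $|\arg z|\le\pi/6$ we have $\Re z^{\pm2}\ge|z|^{\pm2}/2$. Hence $f$
is analytic there, with $|f(z)|\le Cf(2|z|)$ and $|zf'(z)/f(z)|\le3+4m(|z|)$. Call an interval $[y,2y]$ a
\emph{block}. Its Bernstein ellipse of parameter $2$ lies in the sector, within $0.8y\le|z|\le2.2y$. So
the Chebyshev expansion of degree $k$ approximates $f$ on the block with error at most $C2^{-k}f(5y)$.

\medskip
\noindent\textbf{(F3)} If $x\ge K/n$ and $f_0(x)\ge1/n$, then $m_0(x)\le CK$. This follows from the
definition of $p_T$ if $K=p_T$, and from $m_0(x)\le\log Q_0(x^{-2})\le L^2+4\log n$ if $K=\log n$. Thus
$\log\max\{f_0,1/n\}$ is a $CK$-Lipschitz function of $\log x$ for $x\ge K/n$.

\medskip
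Let $V$ be the $n$-dimensional space of polynomials $P(x)=\sum_{j=0}^na_je^{ijx}$ with $P(0)=0$. Let
$\Sigma(g)$ be the matrix of the form $P\mapsto\int_{\mathbb R}|P|^2g$ in the basis
$e^{ijx}-e^{i(j-1)x}$. It is real, symmetric and Toeplitz, and $\Sigma_\theta=\Sigma(f)$. Write
$\|A\|_\Sigma=\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_{\HS}$. This norm decreases when $\Sigma$ increases. By
\eqref{D},
\begin{equation}\label{local}
D(\Sigma',\Sigma)\asymp\|\Sigma'-\Sigma\|_\Sigma^2\qquad\text{if }\ \Sigma/2\le\Sigma'\le2\Sigma,
\end{equation}
and the same is true of the Kullback--Leibler divergence. For a weight $w$, let
$\rho_w(x)=\sup_{P\in V}|P(x)|^2/\int|P|^2w$. This equals $\sum_j|P_j(x)|^2$ for an orthonormal basis of
$V$ in $L^2(w)$. Together with Bessel's inequality, this gives
\begin{equation}\label{trace}
\tr\big(\Sigma(w)^{-1}\Sigma(g)\big)=\int g\rho_w,\qquad
\|\Sigma(g)\|^2_{\Sigma(w)}\le\int\frac{g^2\rho_w}{w}.
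\end{equation}
Finally let $G_k(u)=k^{-1}\sum_{j=0}^{k-1}e^{iju}$. Then $|G_k(u)|\ge1/2$ for $|u|\le\pi/k$, and
$|G_k(u)|\le\min\{1,\pi/(k|u|)\}$ for $|u|\le\pi$.

\begin{lemma}\label{kernel}
For every $\theta\in\Theta$ and all $x$, $\rho_f(x)\le Cn\min\{1,n^2x^2\}/f(1)$. Moreover
\[
\rho_f(x)\le\frac{Cn^2x}{f(x)}\quad(1/n\le x\le1),\qquad
\rho_f(x)\le\frac{Cn^3x^2}{f(1/n)}\quad(0\le x\le1/n).
\]
\end{lemma}

\begin{proof}
The first bound follows from $\bar f\ge cf(1)$, from $\sup|P|^2\le Cn\int_{-\pi}^\pi|P|^2$, and from
Bernstein's inequality for $P'$. For the others, fix $y\in[1/n,1]$ and $k=\lfloor1/y\rfloor$, and write
\[
\frac{|P(u)|^2+|P(-u)|^2}{1-\cos u}\,|G_k(u)|^2=q(\cos u).
\]
Here $q$ is a polynomial of degree at most $2n$, nonnegative on $[-1,1]$. By Markov's inequality for
polynomials, its maximum on $[-1,\cos y]$ is at most $Cn^2$ times its integral there. Since $u^3f(u)$ is
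nondecreasing,
\[
\max_{[-1,\cos y]}q\le Cn^2y^2\int_{y\le|u|\le\pi}\frac{|P(u)|^2}{|u|^3}\,du
\le\frac{Cn^2}{yf(y)}\int|P|^2f .
\]
Evaluating at $u=y$ gives the second bound. For $y=1/n$ we have $1-\cos y\le n^{-2}$, so Chebyshev's
bound on the growth of a polynomial outside an interval extends the estimate to $[-1,1]$. This gives the
third.
\end{proof}

\begin{lemma}\label{band}
There is $C_1$ with the following property. If $\theta\in\B(R)$ and $n\ge C_1R$, then $f(1)\asymp1$, and
every interval $I=[x,x+w]\subset(0,2]$ with $C_1R/n\le w\le x$ contains a point $y$ such that
\[
|\bar f(y)-\bar f_0(y)|\le C\sqrt{R/(nw)}\,\big(1+f_0(y)\big).
\]
\end{lemma}

\begin{proof}
Let $x'$ be the midpoint of $I$, $N=\lfloor n/2\rfloor$, $k=\lceil16\pi/w\rceil$ and
$l=\lfloor N/k\rfloor\asymp nw$. Put $G(u)=G_k(u-x')$ and consider
\[
P(u)=(1-e^{iu})^2G(u)^lU(u).
\]
Here $U$ is a polynomial in $e^{iu}$ of degree less than $N$ that vanishes at all the points $2\pi j/N$
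whose distance from $x'$ on the circle exceeds $\pi/k$. These $P$ form a subspace of $V$ of dimension at
least $l$. Parseval's formula on the grids of $N$ and $2N$ points gives
$\int_{-\pi}^\pi|G^lU|^2\ge\frac124^{-l}\int_{-\pi}^\pi|U|^2$.

For $u\in I^c=[-\pi,\pi]\setminus I$, write the distance from $u$ to $x'$ on the circle as $tw/2$, where
$t\ge1$. Then $|G(u)|\le1/(8t)$ and $|u|\le2tx$. In particular
$\int_I|G^lU|^2\ge\frac144^{-l}\int_{-\pi}^\pi|U|^2$. Suppose that a weight $g$ satisfies
\begin{equation}\label{env}
|1-e^{iu}|^4g(u)\le(2t)^l\min_{v\in I}|1-e^{iv}|^4\bar f_0(v),\qquad u\in I^c .
\end{equation}
Since $(2t)^l(8t)^{-2l}\le32^{-l}$, it follows that
\begin{equation}\label{leak}
\int_{I^c}|P|^2g\le4\cdot8^{-l}\int_I|P|^2\bar f_0 .
\end{equation}
By (F1) and (F3), $g=\bar f_0$ satisfies \eqref{env} once $l\ge CK$, which holds for large $C_1$.

Let $\delta=C_2\sqrt{R/l}$, where $C_2$ is a large absolute constant, and take $C_1$ so large that
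$\delta\le1/2$. If $\bar f>(1+\delta)\bar f_0$ throughout $I$, then \eqref{leak} and the min--max
principle give $l$ eigenvalues $b_j\ge1+\delta/2$. So $D\ge cl\delta^2>R$, a contradiction. Hence
$\bar f\le(1+\delta)\bar f_0$ at some point of $I$.

Apply this conclusion to the intervals $[u,2u]$ with $\min\{x,1\}\le u\le1$. By (F1) and (F3) it gives
$f(1)\le C$ and $f(u)\le2^{CK}(1+f_0(u))$. These constants do not depend on $C_1$. After increasing $C_1$,
the weight $g=\bar f$ therefore satisfies \eqref{env} too. If $\bar f<(1-\delta)\bar f_0$ throughout $I$,
then \eqref{leak} gives $l$ eigenvalues $b_j\le1-\delta/2$, again a contradiction. By continuity
$|\bar f/\bar f_0-1|\le\delta$ at some point of $I$. The case $I=[1,2]$ gives $f(1)\asymp1$.
\end{proof}

The observations see $\bar f$ rather than $f$. The aliasing error
$a=(\bar f-\bar f_0)-(f-f_0)$ extends analytically to the strip $|\Re z|<2\pi$, by the formula
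\[
a(z)=\sum_{k\ge1}\big\{(f-f_0)(2\pi k+z)+(f-f_0)(2\pi k-z)\big\}.
\]

\begin{lemma}\label{dealias}
There are $c_1>0$ and $\kappa\in(0,1/2]$ with the following property. Let $R\le c_1n$, $\theta\in\B(R)$
and $\varepsilon=C(R/n)^{2\kappa}$. Then $|H-H_0|\le\varepsilon$, $|a(z)|\le\varepsilon$ for $|z|\le5$,
and
\[
\Big|\log\frac{f(x)}{f_0(x)}\Big|\le\varepsilon(1+\log x),\qquad
|f(x)-f_0(x)|\le\varepsilon x^{-1-h_1}\qquad(x\ge1).
\]
In particular, if $R\le n^{1/16}$ these bounds hold with $\varepsilon=n^{-\kappa}$.
\end{lemma}

\begin{proof}
The function $\sum_i\log(1+\lambda_i^2/z^2)$ is analytic on the Riemann sphere outside the slit
$[-iL,iL]$, and it is locally bounded there, uniformly in $\Theta$. Since $f(1)\asymp1$, the functions
$f$ and $f_0$ continue to the universal cover of $\mathbb C\setminus[-iL,iL]$, with modulus $\asymp1$ on
compact sets. We use the two-constants theorem in this form: if a locally uniformly bounded analytic
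function on a fixed connected surface is at most $\eta\le1$ in modulus on a fixed arc, then it is at most
$C\eta^c$ on any fixed compact set.

Lemma \ref{band} with $w=(R/n)^{1/3}$, and the boundedness of the derivatives, give
$|\bar f-\bar f_0|\le C(R/n)^{1/3}$ on $[1,2]$. Let $\Gamma$ be the boundary of the rectangle with
vertices $\pm1\pm i(L+1)$. One turn along $\Gamma$ multiplies $f$ by $\omega=e^{-4\pi iH}$ and $f_0$ by
$\omega_0=e^{-4\pi iH_0}$, and it leaves $a$ unchanged. Continuing $\bar f-\bar f_0$ for three turns, we
obtain, with $\eta=C(R/n)^c$,
\[
|a+\omega^jf-\omega_0^jf_0|\le\eta\quad\text{on }\Gamma,\qquad j=0,1,2.
\]
Eliminating two of the three functions gives $|(\omega-1)(\omega-\omega_0)f|\le4\eta$ and
$|(\omega_0-1)(\omega-\omega_0)f_0|\le4\eta$. Adding these yields $|\omega-\omega_0|^2\le C\eta$. The
cases $j=0,1$ then give $|(\omega_0-1)(f-f_0)|\le C\eta^{1/2}$ on $\Gamma$.

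If $|\omega_0-1|\ge\eta^{1/4}$, we conclude that $|f-f_0|\le C\eta^{1/4}$ on $\Gamma$. Otherwise $H$ and
$H_0$ are both within $C\eta^{1/4}$ of $1/2$. Replace the factors $z^{-1-2H}$ and $z^{-1-2H_0}$ in $f-f_0$
by $z^{-2}$. The resulting function $g$ differs from $f-f_0$ by $O(\eta^{1/4})$ on $\Gamma\cup[2,3]$. It
is analytic outside the slit and vanishes at infinity, whereas $a$ is analytic inside $\Gamma$. Cauchy's
integral of $a+g$ over $\Gamma$ thus recovers $g$ outside $\Gamma$, and $|f-f_0|\le C\eta^{1/4}$ on
$[2,3]$.

In both cases the two-constants theorem gives $|\log(f/f_0)|\le\eta':=C(R/n)^c$ on
$\{\Re z\ge1,\ |z|\le L+2\}$ and along one turn of the circle $|z|=L+2$, provided that $c_1$ is small. The
increment of $\log(f/f_0)$ along this turn is $-4\pi i(H-H_0)$, so $|H-H_0|\le\eta'$. The function
$\log(f/f_0)+2(H-H_0)\log z$ is analytic outside the circle, infinity included. By the maximum principle,
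$|\log(f/f_0)|\le C\eta'(1+\log|z|)$ for $\Re z\ge1$. Hence
$|f-f_0|\le(|f|+|f_0|)\,|\log(f/f_0)|\le C\eta'|z|^{-1-h_1}$ there. Summing the series for $a$ finishes
the proof.
\end{proof}

The strength of the signal at frequency $x\in(0,1]$ is measured by
\[
S(x)=nx\,\chi(x)^2,\qquad\chi(x)=\min\{1,f_0(x)\}.
\]
The factor $nx$ counts Fourier frequencies, and $\chi$ accounts for the masking of $f_0$ by its aliases.
We put $S(x)=n$ for $x>1$. By (F1), $\chi$ is nondecreasing. For $R\le n^{1/16}$ define $x_R$ by
$S(x_R)=R^8$. Then $x_R\ge R^8/n$ and $\chi(x_R)\ge n^{-1/2}$. Also $x_R\le C/\sqrt{\log n}$, because
$f_0(x)\ge e^{-L^2/x^2}$ on $(0,1]$.

\begin{lemma}\label{pointwise}
There is a constant $\Lambda$, a power of $2$, such that for $R\le n^{1/16}$ and $\theta\in\B(R)$:
\begin{itemize}
\item[(a)] $|f-f_0|\le C(R^{-1}+n^{-\kappa})(1+f_0)$ on $[R^8/n,1]$;
\item[(b)] $|f/f_0-1|\le C(R^8/S)^{\kappa/4}$ on $[\Lambda x_R,1]$;
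\item[(c)] $f(x_R/\Lambda)\le Cf_0(x_R)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $x\le1$ put $\mu(x)=\max_{[0,2x]}|a|\le n^{-\kappa}$. Let $\eta\le1/(2K)$ and $nx\eta\ge C_1R$. Lemma
\ref{band} gives points $y_-\in[(1-\eta)x,x]$ and $y_+\in[x,(1+\eta)x]$. By (F1),
$(1-\eta)^3f(y_-)\le f(x)\le(1+\eta)^3f(y_+)$. By (F3), $|f_0(y_\pm)-f_0(x)|\le CK\eta f_0(x)+C/n$.
Therefore
\[
|f(x)-f_0(x)|\le C\Big\{K\eta f_0(x)+(1+f_0(x))\sqrt{R/(nx\eta)}+\mu(x)\Big\}.
\]
The choice $\eta=R^{-4}$ gives (a). Since $(1+f_0)/\sqrt{nx}\le2f_0/\sqrt S$, the choice
$\eta=S(x)^{-1/2}$ gives
\begin{equation}\label{basic}
|f(x)-f_0(x)|\le C\big\{f_0(x)S(x)^{-1/8}+\mu(x)\big\},\qquad x_R\le x\le1 .
\end{equation}
If $\chi(x_R)\ge n^{-\kappa/2}$, then $\mu\le f_0S^{-\kappa/2}$ on $[x_R,1]$, and (b) and (c) follow.
Assume from now on that $\nu:=f_0(x_R)$ lies in $[n^{-1/2},n^{-\kappa/2}]$. We must show that the aliasing
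error is small compared with $f_0$ even where $f_0$ is very small.

\emph{Step 1: extrapolation from a small interval.} Let $y=x_R/\Lambda_0$, where $\Lambda_0$ is a large
constant to be fixed in Step 2. Until then no constant depends on it. Since $C_0$ is chosen last, we have
$32/y\le n$. Put $I=[y/2,y]$ and $\mu_0=\max\{\nu,\max_I|a|\}$. Let $\mathcal E_s$ be the Bernstein
ellipse of $I$ with parameter $s\ge1$. By Hadamard's three circles theorem, $\log\max_{\mathcal E_s}|a|$
is convex in $\log s$. The ellipse $\mathcal E_{32/y}$ lies in $|z|\le5$, and $\mathcal E_{16x/y}$
encloses $[0,2x]$ when $y\le x\le1$. So
\begin{equation}\label{three}
\mu(x)\le\mu_0^{1-\tau}n^{-\kappa\tau},\qquad\text{where}\quad
\tau=\tau(x)=\frac{\log(16x/y)}{\log(32/y)},\qquad n^\tau\ge\frac xy .
\end{equation}

By (F3), $n^{-\kappa/2}\ge\nu\ge x_R^{CK}$, so $\log n\le CK\log(32/y)$. As $\mu_0\ge n^{-1/2}$, the same
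convexity gives $|a|\le C\mu_0$ on $\mathcal E_s$ for $s=e^{1/K}$. This ellipse is at distance at least
$y/(8K^2)$ from $I$. Hence $|a'|\le CK^2\mu_0/y$ on $I$.

By Lemma \ref{band} and $nx_R\nu^2=R^8$, each subinterval of $I$ of length $y/R^3$ contains a point where
$|\bar f-\bar f_0|\le C\sqrt{\Lambda_0}\,R^{-2}\nu\le\nu$. At this point $|a|\le2\nu+8f(y)$. Thus
$\mu_0\le2\nu+8f(y)+CK^2R^{-3}\mu_0$, which gives
\begin{equation}\label{mu0}
\mu_0\le C\max\{\nu,f(y)\}.
\end{equation}

\emph{Step 2: $f(y)\le C\nu$.} Let $F$ be $f$ or $f_0$, and let $y\le x'<x\le1$ with $F(x')\le1$. By
concavity in logarithmic coordinates,
\begin{equation}\label{concave}
F(x)\ge\min\{1,F(1)\}\,F(x')^{1-(1-\kappa)\tau(x)}\qquad\text{if }\
\log\frac x{x'}\ge(1-\kappa)\log\frac{16x}y .
\end{equation}
By \eqref{basic}, $f(x_R)\le Cn^{-\kappa/2}<\min\{1,f(1)\}$. Hence $f(y)\le f(x_R)<1$ by (F1). Suppose
that $f(y)>\nu$. For large $\Lambda_0$, \eqref{concave} applies with $x'=y$ and $x=x_R$. Since
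$f(y)\ge n^{-1/2}$, it gives $f(x_R)\ge cf(y)^{1-\tau}n^{-\kappa\tau/2}$. By \eqref{three} and
\eqref{mu0},
\[
\mu(x_R)\le Cn^{-\kappa\tau/2}f(x_R)\le C\Lambda_0^{-\kappa/2}f(x_R).
\]
Fix $\Lambda_0$ so large that \eqref{basic} now reads $f(x_R)\le C\nu+f(x_R)/2$. Then $f(y)\le C\nu$ in
every case. This proves (c) for any constant $\Lambda\ge\Lambda_0$, and it gives $\mu_0\le C\nu$.

\emph{Step 3: proof of (b).} Let $\Lambda\ge(16\Lambda_0)^{1/\kappa}$ and $\Lambda x_R\le x\le1$. By
\eqref{concave} with $F=f_0$ and $x'=x_R$, we can write $\chi(x)=\nu^{1-(1-\kappa)\tau-s}$ with $s\ge0$.
From \eqref{three} and $\nu\ge n^{-1/2}$,
\[
\frac{\mu(x)}{\chi(x)}\le C\nu^sn^{-\kappa\tau/2},\qquad
\frac{S(x)}{R^8}=\frac x{x_R}\,\frac{\chi(x)^2}{\nu^2}\le n^{2\tau}\nu^{-2s}.
\]
So $\mu/f_0\le C(R^8/S)^{\kappa/4}$, and \eqref{basic} gives (b).
\end{proof}

When $R\le n^{1/32}$ we cut the frequencies at $x_*=R^{16}/n$.

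\begin{lemma}\label{bracket}
To each $\theta\in\B(R)$ one can assign a weight $\widetilde f\ge f$ with
$\int(\widetilde f-f)\rho_f\le C$, in such a way that the following holds. If $R>n^{1/32}$, there are at
most $\exp(C\log^3R)$ different weights $\widetilde f$. If $R\le n^{1/32}$, then $\widetilde f=f$ on
$(x_*,\infty)$, and there are at most $\exp(C\log^3R)$ different restrictions of $\widetilde f$ to
$(0,x_*]$.
\end{lemma}

\begin{proof}
Consider functions that are real on $O(\log R)$ blocks, and analytic and bounded by $R^C$ on their
ellipses. Truncate the Chebyshev expansions at degree $O(\log R)$ and round the coefficients. This gives
upper approximations, with any prescribed accuracy $R^{-C'}$, from a set of size $\exp(O(\log^3R))$.

Let $R>n^{1/32}$. The eigenvalues in \eqref{D} lie in $[e^{-CR},e^{CR}]$, and
$\operatorname{Var}_\theta Y_1\asymp f(1)$. So $|\log f(1)|\le CR$, and $|\log f|\le R^C$ on the ellipses
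of blocks covering $[1/n,n^B]$. Choose $f\le\widetilde f\le(1+1/n)f$ on this interval. Extend
$\widetilde f$ by $\widetilde f(1/n)(nx)^{-1-2h_2}$ on the left and by
$C\widetilde f(n^B)(x/n^B)^{-1-2h_1}$ on the right. Then $\widetilde f\ge f$ by (F1). The integral is
bounded by Lemma \ref{kernel} and the identity $\int f\rho_f=n$.

Let $R\le n^{1/32}$. If $f(x_*)\le R^{-48}$, take $\widetilde f(x)=R^{-48}(x/x_*)^{-1-2h_2}$ on $(0,x_*]$.
By the first bound in Lemma \ref{kernel}, the integral is at most $CR^{-48}(nx_*)^3=C$.

If $f(x_*)>R^{-48}$, Lemma \ref{pointwise}(a) and (F3) give
\[
cR^{-48}\le\frac{f(x_*)}{1+f_0(x_*)}\le C,\qquad f(2x_*)\le e^{CK}R^{48}f(x_*).
\]
By (F1), $m(2x_*)\le CR$, and hence $m(x)\le R^C$ for $x\ge1/(3n)$. By (F2), the function
$\log f-\log(1+f_0(x_*))$ is bounded by $R^C$ on the ellipses of blocks covering $[1/n,x_*]$. Choose
$f\le\widetilde f\le(1+R^{-32})f$ on this interval, and extend it to the left as before. By Lemma
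\ref{kernel}, the integral is at most $C+CR^{-32}(nx_*)^2\le C$.
\end{proof}

For a function $g$ supported in $|x|>x_*$, define
\[
\|g\|_*^2=\int_{x_*}^1\Big(\frac g{f_0}\Big)^2(S+S^2)\frac{dx}x+n\sup_{x>1}\big(x^{1+h_1}g(x)\big)^2 .
\]
For every $\theta\in\B(R)$ we have
\begin{equation}\label{star}
\|\Sigma(g)\|_{\Sigma_\theta}\le C\|g\|_* .
\end{equation}
To see this, split $g$ into three parts. For $|x|>1$, periodize and use $\bar f\ge c$ and
$\|\cdot\|_{\HS}\le\sqrt n\|\cdot\|_{\op}$. Where $|x|\le1$ and $f_0\le1$, use \eqref{trace} with
$w=c\mathbf 1_{[-\pi,\pi]}$, for which $\Sigma(w)\le\Sigma_\theta$ and $\rho_w\le Cn$. Where $|x|\le1$ and
$f_0>1$, use \eqref{trace} with $w=f$ and Lemma \ref{kernel}. There $f\ge f_0/2$ by Lemma
\ref{pointwise}(a).

\begin{lemma}\label{linear}
Let $R^2\le M\le n^{1/16}$. There is a linear space $\mathcal L_M$ of functions supported in $|x|>x_*$
such that, for every $\theta\in\B(R)$, some $g\in\mathcal L_M$ satisfies
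$\|f\mathbf 1_{|x|>x_*}-g\|_*\le CM^{-20}$. Moreover
\[
\dim\mathcal L_M\le C(K+\log M)\big(1+\log(M/R^2)\big)+C\log^2M .
\]
\end{lemma}

\begin{proof}
Put $x_+=\Lambda x_M\le1/5$ and $x_-=x_M/(8\Lambda)$. We take $g=0$ beyond $n^B$, which contributes at
most $Cn^{-41}$ to the squared norm. We treat three ranges separately and take the direct sum of the
resulting spaces.

\emph{The range $[x_+,n^B]$.} Here $S\ge M^8\ge R^{16}$. By Lemmas \ref{dealias} and
\ref{pointwise}(b), the ratio $v=f_0/f$ satisfies $|v-1|\le CS^{-\kappa/8}\le1/2$. Consequently
$f(2x_+)\le2^{CK}f(x_+)$ by (F3), and then $m(x_+/2)\le CK$ by (F1).

Write $Q(z)=\sum e_kz^k$, where $e_k\ge0$. For $x\ge x_+$ put $s=(2x/x_+)^2\ge4$. The derivative of
$\log Q(z)$ with respect to $\log z$ is $m(z^{-1/2})$. Therefore
\[
\sum_{k>N}e_kx^{-2k}\le s^{-N}Q(sx^{-2})\le s^{-N+m(x_+/2)}Q(x^{-2}).
\]
Since $S(x)\le M^8s^{CK}$ by (F3), an integer $N\le C(K+\log M)$ makes the right side at most
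$S(x)^{-20}Q(x^{-2})$ throughout the range. This $N$ does not depend on the order of $\theta$.

Now $v$ is a constant multiple of $x^{2(H-H_0)}Q(x^{-2})/Q_0(x^{-2})$. Let $J=\lceil160/\kappa\rceil$.
Define $\widetilde v$ by truncating $Q$ at degree $N$ and replacing $x^{2(H-H_0)}$ by its Taylor
polynomial of degree $J$ in $\log x$. As $|H-H_0|\le n^{-\kappa}$, we get
$|\widetilde v-v|\le CS^{-20}$. Hence
\[
g=f_0\sum_{j<J}(1-\widetilde v)^j\qquad\text{satisfies}\qquad|f-g|\le Cf_0S^{-20}.
\]
The function $g$ is a linear combination of the fixed functions
\[
f_0(x)\,Q_0(x^{-2})^{-j}\,x^{-2k}\log^lx,\qquad j<J,\quad k\le JN,\quad l\le J^2,
\]
and there are $O(N)$ of them. Since $S(x)/x$ is nondecreasing on $(0,1]$, the error contributes at most
$CS(x_+)^{-38}+Cn^{-39}\le CM^{-40}$ to the squared norm.

\emph{The range $[x_-,x_+]$.} This consists of $O(1)$ blocks $[y,2y]$. By (F3) and (F1), $m_0\le CK$ on
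$[x_-,\infty)$. Thus $f(5y)\le Cf(5x_+)\le e^{CK}f_0(x)$ for all $x$ in the range. Also
$\log S(x_+)\le C(K+\log M)$. By (F2), polynomials of degree $C(K+\log M)$ on each block give an error at
most $f_0S(x_+)^{-20}$. The contribution is again at most $CS(x_+)^{-38}$.

\emph{The range $[x_*,x_-]$, if it is not empty.} Here $S\le M^8$. So an error bounded by
$\epsilon(1+f_0)$ on $[x_*,x]$ contributes at most $8M^8nx\epsilon^2$. Put $\nu=f_0(x_M)$. Lemma
\ref{pointwise}(c), applied with $M$ in place of $R$, gives $f(x_M/\Lambda)\le C\nu$.

Suppose first that $\nu$ is smaller than a suitable constant. Then $f\le C\nu$ on $(0,x_M/\Lambda]$ by
(F1), and $nx_M\nu^2=M^8$. Take $g=0$ below $x_MM^{-60}$. On the remaining $O(\log M)$ blocks, polynomials
of degree $C\log M$ give an error at most $\nu M^{-30}$. The contribution is at most $CM^{-44}$.

Otherwise $nx_M\le CM^8$, and the range meets at most $C(1+\log(M/R^2))$ blocks. On each of them
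$f(5y)\le e^{CK}(1+f_0(x))$, by Lemma \ref{pointwise}(a) and (F3). Polynomials of degree $C(K+\log M)$
give an error at most $M^{-30}(1+f_0)$. The contribution is again at most $CM^{-44}$.
\end{proof}

\begin{lemma}\label{gauss}
Let $Z\sim N(0,I_n)$ and $\xi(A)=Z^\top AZ-\tr A$. Let $\mathcal A$ be a subset of an $N$-dimensional
space of symmetric matrices, with $\|A\|_{\op}\le1/8$ and $\|A\|_{\HS}\le s$ on $\mathcal A$. Then
$\E\exp\sup_{\mathcal A}\xi\le5^Ne^{8s^2}$.
\end{lemma}

\begin{proof}
The two norm bounds define a symmetric convex body in the space. It has a $1/2$-net $\mathcal N$ in its
own norm with at most $5^N$ points, and $\sup_{\mathcal A}\xi\le\max_{A\in\mathcal N}\xi(2A)$. By
diagonalization, $\E e^{\xi(A)}\le\exp(2\|A\|_{\HS}^2)$ when $\|A\|_{\op}\le1/4$. Sum over $\mathcal N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We claim that for every $R\ge C_0K$ and every nonempty $\mathcal S\subset\B(R)$,
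\begin{equation}\label{shell}
\E_{\theta_0}\sup_{\theta\in\mathcal S}\Big(\frac{\varphi_\theta}{\varphi_0}\Big)^{1/4}
\le\exp\Big(\frac R{40}-\frac14\inf_{\theta\in\mathcal S}D(\theta,\theta_0)\Big).
\end{equation}
Put $R_j=2^jC_0K$, and apply this to $\B(R_0)$ and to the shells $\B(R_j)\setminus\B(R_{j-1})$. The
expectation in the theorem is then at most $e^{3R_0/40}+\sum_{j\ge1}e^{-R_j/20}\le e^{CK}$. So it is
enough to prove \eqref{shell}.

\emph{Step 1: brackets.} Let $\widetilde\Sigma_\theta=\Sigma(\widetilde f)$, with $\widetilde f$ from
Lemma \ref{bracket}, and let $\widetilde\varphi_\theta$ be the corresponding Gaussian density. We have
$\widetilde\Sigma_\theta\ge\Sigma_\theta$. By \eqref{trace},
$\log\det\widetilde\Sigma_\theta-\log\det\Sigma_\theta\le\int(\widetilde f-f)\rho_f\le C$. Hence
\begin{equation}\label{tilde}
\varphi_\theta\le C\widetilde\varphi_\theta,\qquad
|D(\widetilde\Sigma_\theta,\Sigma_0)-D(\theta,\theta_0)|\le C .
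\end{equation}
In the second bound, one direction follows from the first bound. The other follows from
$D(\Sigma,\Sigma_0)=\frac12\log\det\frac{\Sigma+\Sigma_0}2-\frac14\log\det(\Sigma\Sigma_0)$.

If $R>n^{1/32}$, there are at most $\exp(C\log^3R)$ densities $\widetilde\varphi_\theta$. Each satisfies
$\E_{\theta_0}(\widetilde\varphi_\theta/\varphi_0)^{1/4}\le\exp(-D(\widetilde\Sigma_\theta,\Sigma_0)/2)$
by Jensen's inequality, and \eqref{shell} follows. Assume now that $R\le n^{1/32}$.

\emph{Step 2: cells.} Divide $\mathcal S$ into at most $\exp(C\log^3R)$ groups, according to the
restriction of $\widetilde f$ to $(0,x_*]$. For $\theta$ and $\theta'$ in the same group,
\[
\widetilde\Sigma_\theta-\widetilde\Sigma_{\theta'}
=\Sigma\big((f_\theta-f_{\theta'})\mathbf 1_{|x|>x_*}\big).
\]
By Lemmas \ref{dealias} and \ref{pointwise}(a), this matrix lies between
$\pm C(R^{-1}+n^{-\kappa})\widetilde\Sigma_{\theta'}$, and hence between
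$\pm\widetilde\Sigma_{\theta'}/32$. The triangle inequality for $\sqrt D$, \eqref{tilde} and \eqref{local}
show that its norm $\|\cdot\|_{\widetilde\Sigma_{\theta'}}$ is at most $C\sqrt R$. By Lemma \ref{linear}
with $M=R^2$ and \eqref{star}, it is within $CR^{-40}$ of a fixed linear space of dimension
\[
N_0\le C(K+\log^2R).
\]
Put $\epsilon=1/30$. By the usual volume bound, each group splits into at most $e^{CN_0}$ cells such that
$\|\widetilde\Sigma_\theta-\widetilde\Sigma_{\theta'}\|_{\widetilde\Sigma_{\theta'}}\le\epsilon\sqrt R$
within a cell.

\emph{Step 3: one cell.} Fix $\theta_*$ in the cell and write $\Sigma_*=\widetilde\Sigma_{\theta_*}$ and
$\varphi_*=\widetilde\varphi_{\theta_*}$. Let $\E_*$ be the expectation under $\varphi_*$. Put
\[
Z=\Sigma_*^{-1/2}Y,\qquad A_\theta=\Sigma_*^{-1/2}(\widetilde\Sigma_\theta-\Sigma_*)\Sigma_*^{-1/2},
\qquad W=\sup_{\text{cell}}\widetilde\varphi_\theta/\varphi_* .
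\]
For $|t|\le1/2$ we have $-\log(1+t)\le-t+t^2$ and $1-(1+t)^{-1}\le t$. These give
\[
2\log W\le\sup_{\text{cell}}\xi(A_\theta)+\epsilon^2R .
\]
Let $M_j=2^jR^2$, and let $j_1$ be the first index with $M_{j_1}>n^{1/16}$. Approximate
$f_\theta-f_{\theta_*}$ in the spaces $\mathcal L_{M_j}$, $j<j_1$, and take successive differences. By
\eqref{star} this gives $A_\theta=\sum_{j=0}^{j_1}A_{\theta,j}$ with the following properties.
\begin{itemize}
\item $A_{\theta,0}$ lies in a fixed space of dimension $N_0$, and $\|A_{\theta,0}\|_{\op}\le1/16$,
$\|A_{\theta,0}\|_{\HS}\le2\epsilon\sqrt R$.
\item For $j\ge1$, $A_{\theta,j}$ lies in a fixed space of dimension at most $M_j^{16}$, and
$\|A_{\theta,j}\|_{\HS}\le\epsilon_j:=CM_j^{-20}$.
\end{itemize}
For the remainder $j=j_1$ we have used that the symmetric Toeplitz matrices have dimension
$n\le M_{j_1}^{16}$. Apply H\"older's inequality with weights $1/2$ and $8\epsilon_j$, $j\ge1$, whose sum
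is at most $1$. Then apply Lemma \ref{gauss} to the matrices $2A_{\theta,0}$ and
$A_{\theta,j}/(8\epsilon_j)$. Since $\sum_j\epsilon_jM_j^{16}\le C$, we obtain
\[
\E_*W^2\le C\,5^{N_0/2}e^{65\epsilon^2R}.
\]
A second use of H\"older's inequality gives
\[
\E_{\theta_0}\Big(\frac{\varphi_*W}{\varphi_0}\Big)^{1/4}
=\int(\varphi_0\varphi_*)^{1/8}(\varphi_*W^2)^{1/8}\varphi_0^{5/8}
\le e^{-D(\Sigma_*,\Sigma_0)/4}\,(\E_*W^2)^{1/8}.
\]

Sum over the cells and use \eqref{tilde}. The left side of \eqref{shell} is at most
\[
\exp\Big(CK+C\log^3R+\frac R{100}-\frac14\inf_{\mathcal S}D(\theta,\theta_0)\Big).
\]
Since $R\ge C_0K$, this proves \eqref{shell} when $C_0$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We keep the time unit in which the step is $1$, and put $\delta=n^{-\alpha}$ and $N=n\delta$. The rates
must then lie in $[\delta,2\delta]$. Let $q=\min\{p,\lfloor\gamma\log n\rfloor\}$. We take $\gamma>0$ so
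small that each factor $e^{Cq}$ below is $o(\min\{N^{1/2},1/\delta\})$.

For $v\in\mathbb R^q$ with $|v|_1\le1/(2q)$, let $\theta_v$ have squared rates $\delta^2(t_i+v_i)$, where
$t_i=2+i/q$, $i=1,\dots,q$. For large $n$ it belongs to $\Theta$. Let $\theta_0$ correspond to $v=0$. With
$s=x^2/\delta^2$,
\begin{equation}\label{taylor}
\frac{f_v}{f_0}=\prod_i\frac{s+t_i}{s+t_i+v_i}
=1-\sum_i\frac{v_i}{s+t_i}+O\Big(\frac{|v|_1^2}{(1+s)^2}\Big).
\end{equation}
Let $A(v)=-\Sigma\big(f_0\sum_iv_i/(s+t_i)\big)$, which is linear in $v$.

\emph{The remainder.} Fix $x\in[1/n,1]$ and put $F(u)=(1-e^{iu})^qG_{\lfloor1/x\rfloor}(u)^{q+2}$. For
$0<u\le\pi$, (F1) and $m_0\le q$ give
\[
|F(u)/F(x)|^2\le e^{Cq}\min\{(u/x)^{2q},(x/u)^4\}\le e^{Cq}f_0(u)/f_0(x).
\]
For $P\in V$ the product $PF$ has degree at most $Cqn$, so $|PF(x)|^2\le Cqn\int_{-\pi}^\pi|PF|^2$. Hence
$f_0\rho_{f_0}\le e^{Cq}n$ on $[1/n,1]$. Use Lemma \ref{kernel} outside this interval. From \eqref{trace}
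and \eqref{taylor} we get
\begin{equation}\label{rem}
\|\Sigma_{\theta_v}-\Sigma_0-A(v)\|_{\Sigma_0}\le e^{Cq}N^{1/2}|v|_1^2 .
\end{equation}

\emph{Identification.} Suppose that $D(\theta_v,\theta_0)\le C_0q$. Apply Lemma \ref{band} to the
intervals $\delta[1+(j-1)/q,\,1+(j-\frac12)/q]$, $j=1,\dots,q$. On them
$f_0\ge4^{-q}/(2\delta)\ge1$, and $|a|\le C\delta^2|v|_1$ by \eqref{taylor}. We obtain points
$s_j\in[1,4]$, with $|s_i-s_j|\ge|i-j|/q$, at which the polynomial
\[
U(s)=\prod_i(s+t_i+v_i)-\prod_i(s+t_i)
\]
has modulus at most $e^{Cq}(N^{-1/2}+\delta^2|v|_1)$. Its degree is less than $q$. By Lagrange
interpolation, a bound of the same form holds on $[-3,3]$. On the other hand,
\[
|U(-t_i)|\ge|v_i|\prod_{j\ne i}\frac{|j-i|}{2q}\ge e^{-Cq}|v_i| .
\]
Since $e^{Cq}\delta^2\to0$, it follows that $|v|_1<\beta:=e^{C_3q}N^{-1/2}$ for a constant $C_3$.

\emph{Conclusion.} On the set $|v|_1\le\beta$, the remainder \eqref{rem} is $o(1)$ and $f_v/f_0\to1$
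uniformly. On its boundary $D(\theta_v,\theta_0)>C_0q$, so $\|A(v)\|_{\Sigma_0}\ge c\sqrt q$ by
\eqref{local}. Thus $\|A(\cdot)\|_{\Sigma_0}$ is a Euclidean norm. For every small constant $c_2$, its
ball of radius $c_2\sqrt q$ is contained in $\{|v|_1\le\beta\}$.

Choose $4^q$ points of this ball at mutual distances at least $c_2\sqrt q/4$. By \eqref{local}, the
corresponding laws of $Y$ are separated by $cc_2\sqrt q$ in the metric $\sqrt D$, and their
Kullback--Leibler divergences are at most $Cc_2^2q$. Observing $X_0$ as well adds one row and one column
to the normalized difference of two covariance matrices. Its operator norm is $o(1)$, so the last bound
persists. For small $c_2$, Fano's inequality shows that any rule identifies the point wrongly with
probability at least $1/4$, on average over the points. The risk is therefore at least $cq$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{test}]
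Part 1 follows from Corollary \ref{risk}, since $K=1$ on $\Theta_1$.

For part 2 write $r=r(\theta)\le L$. We claim that there is a constant $\gamma>0$ such that
$D(\theta,\theta_0)>\gamma nr$ for all $\theta_0\in\Theta_1$, provided that $\gamma nr\ge C_0$.

Let $x\le r/10$. If $\lambda_1\ge3x$, then $m(x)\ge9/10+r^2/(r^2+x^2)$. Otherwise $m(x)\ge r^2/(10x^2)$. In
both cases $m(x)\ge7/4$, so $f(x)/\sqrt x$ is nondecreasing on $(0,r/10]$. In contrast $f_0$ is
nonincreasing, and so $f_0\ge1$ on $(0,1]$.

Suppose that the claim fails, and put $x=r/(10+10L)$. Apply Lemmas \ref{band} and \ref{dealias} with
$R=\gamma nr$. For small $\gamma$ they give points $y_1\in[x/2,x]$ and $y_2\in[x/64,x/32]$ at which
$|f/f_0-1|\le1/2$. Then
\[
f(y_1)/4\ge f(y_2)\ge f_0(y_2)/2\ge f_0(y_1)/2\ge f(y_1)/3,
\]
which is impossible. This proves the claim.

Since $m(k/n)\le1+(nr/k)^2$, we have $K(\theta)\le1+(nr)^{2/3}$. Apply Theorem \ref{main} with true
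parameter $\theta$. With probability at least $1-e^{-t}$,
\[
\mathrm{LR}\ge\ell(\theta)-\sup_{\Theta_1}\ell\ge\gamma nr/5-C\big(1+(nr)^{2/3}\big)-4t\ge cnr-C-4t .
\]
If $\gamma nr<C_0$, part 2 holds because $\mathrm{LR}\ge0$.

For part 3, adding the rate $r$ subtracts $g=fr^2/(r^2+x^2)$ from $f$. By \eqref{trace}, (F1) and Lemma
\ref{kernel},
\[
\|\Sigma(g)\|_{\Sigma_\theta}^2\le C\int_0^{1/n}\frac{n(nx)^{1-2h_2}r^4}{(r^2+x^2)^2}\,dx
+Cn^2r^4\int_{1/n}^1\frac{dx}{x^3}+nr^4\le C(nr)^{2-2h_2}.
\]
If this norm is at most $1/2$, use \eqref{local} and Pinsker's inequality. Otherwise the assertion is
trivial.
\end{proof}

\begin{proof}[Proof of Proposition \ref{few}]
The first step is the classical Vandermonde argument for symmetric functions (see \cite{Ri}). Fix
$k\ge2$. Among the $y\in[0,\infty)^p$ with the same first $k$ power sums as $(\lambda_i^2)$, choose one
that maximizes $\sum y_i^{k+1}$. It has at most $k$ distinct positive coordinates. Otherwise the inverse
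function theorem would let us increase this sum while keeping the first $k$ fixed.

Let $\theta'$ have the nonzero $\sqrt{y_i}$ as its rates, and let $Q_1$ be its polynomial. Then
$\theta'\in\Theta$, and $Q$ and $Q_1$ agree up to degree $k$. For $z\ge0$ the remaining terms of $Q$ add
up to at most $2^{-k}Q(2z)\le2^{-k}Q(z)^2$. So $Q_1\ge Q-2^{-k}Q^2$. Where $Q\le2^{k-1}$, this gives
$1/Q_1-1/Q\le2^{1-k}$. For larger $z$, monotonicity gives $Q_1\ge2^{k-2}$. By symmetry,
$|1/Q_1-1/Q|\le2^{2-k}$ on $[0,\infty)$.

The first bound in Lemma \ref{kernel} now gives $\int|f_{\theta'}-f|\rho_f\le C2^{-k}n^3$. By
\eqref{trace}, this also bounds $\|\Sigma_{\theta'}-\Sigma_\theta\|_{\Sigma_\theta}$. Take
$k=\lceil4\log_2n+C\rceil$ and use \eqref{local}.
\end{proof}

\end{document}
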